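# Near-Optimal Gaussian Mechanisms using Shared Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lebeda showed that the error of the Gaussian mechanism for $d$ counting queries can be almost halved by adding one common noise sample to every answer. We ask how far this operation can be taken. A *shared-noise mechanism* picks groups of queries, draws one Gaussian sample per group, and adds it to all answers in that group. We show that every workload has a shared-noise mechanism whose largest standard deviation is at most $\kappa=1.5715\ldots$ times that of the best Gaussian mechanism with arbitrary covariance. This constant is optimal, even for counting queries. We also find the optimal constant for every other set of allowed coefficients. For root mean squared error no constant suffices, and the worst loss is $\Theta(\sqrt{\log d})$. For prefix sums there is no loss at all. Finally, we determine when Lebeda's factor of two survives if the groups of queries overlap.

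## 1 Introduction

Correlated Gaussian noise is a standard way to answer linear queries under differential privacy. The best covariance matrix for a given workload solves a semidefinite program, and the resulting mechanism is close to optimal among all private mechanisms in several regimes [LMH+15, NTZ13, ENU20, NT24]. In general, this mechanism adds to each answer a combination of noise samples with arbitrary real coefficients.

Many mechanisms designed by hand are much simpler, because they only ever add the *same* sample to several answers. The binary tree mechanism works this way [DNPR10, CSS11]. So does the mechanism of Lebeda [Leb25] for $d$ counting queries under the add/remove neighboring relation. It uses one sample per query and one sample common to all queries, and it lowers the standard deviation from $\sqrt d$ to $(\sqrt d+1)/2$. Lebeda extends the idea to disjoint groups of queries and suggests that it may help for other problems with a similar structure.

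We ask whether any structure is needed. Suppose that the only available operation is to draw a Gaussian sample and add it to a group of answers. How close can we get to the best Gaussian mechanism for an *arbitrary* workload?

Some loss is unavoidable, since sharing never creates negative correlation. Suppose that a data point always changes two answers by $(1,-1)$. The noise $(\eta,-\eta)$ hides this change with variance $1$ per answer, whereas shared noise needs variance $2$. One might expect the loss to grow for workloads whose optimal noise has both signs and many different magnitudes. Our main result says that it stays bounded, and gives its exact worst case. Let $\varphi$ be the standard normal density, let $\bar\Phi$ be its upper tail, and define

$$\kappa=\min_{t\in\mathbb R}\frac{\sqrt{\bar\Phi(t)}}{\varphi(t)}=1.5715\ldots$$

The minimum is attained at $\tau\approx0.612$, where $\bar\Phi(\tau)\approx0.27$.

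**Theorem 3.6 (simplified).** *Suppose that a Gaussian mechanism with any covariance matrix answers every query with standard deviation at most $\sigma$. Then a shared-noise mechanism with the same privacy guarantee answers every query with standard deviation at most $\kappa\sigma$. This is false for every constant below $\kappa$, even for counting queries.*

The groups are easy to find. We draw a sample of the noise that we want to imitate, and the queries that land in the top 27% of their distribution form a group.

The theorem extends to any set $A$ of allowed coefficients. The exact worst-case losses $\kappa_A$ for some natural choices are as follows.

| $A$ | What may be done with a sample | $\kappa_A$ |
|---|---|---|
| $\{0,1\}$ | add it to a group | $\kappa\approx1.5715$ |
| $[0,\infty)$ | add nonnegative multiples of it | $\sqrt2\approx1.4142$ |
| $\{-1,1\}$ | add it to or subtract it from every answer | $\sqrt{\pi/2}\approx1.2533$ |
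| $\{-1,0,1\}$ | add it to one group and subtract it from another | $\kappa/\sqrt2\approx1.1112$ |

For real-valued queries, the third row is the little Grothendieck inequality, and our upper bound adapts one of its classical proofs. That inequality, followed by splitting each sign vector into two groups, gives the weaker constant $\sqrt\pi\approx1.77$ for shared noise. Most of our work goes into the matching lower bound for counting queries, where we must turn a real matrix into a Boolean one while preserving two different factorization norms.

Section 3 proves the main theorem. In Section 3.1 we show that it has no analogue for the average variance, which can grow by a factor of $\frac12\ln d+O(1)$ and no more. Section 4 treats three further settings. We answer Lebeda's question about overlapping groups, we show that shared noise on intervals is exactly optimal for prefix sums, and we show that restricting the groups to a hierarchy can cost a factor of almost $\sqrt d$. Related work and open problems are in Sections 5 and 6.

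## 2 Preliminaries

*Setup.* A domain is a bounded set $K\subset\mathbb R^d$. A dataset $X=(x_1,\dots,x_n)$ consists of points of $K$, and the goal is to release $f(X)=\sum_i x_i$. We speak of counting queries if $K\subseteq\{0,1\}^d$. A matrix is identified with the domain formed by its columns. We write $\mathbf 1_S$ for the indicator vector of $S\subseteq[d]$, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. A Hadamard matrix of order $M$ is a matrix $H\in\{-1,1\}^{M\times M}$ with $HH^\top=MI$.

*Differential privacy.* Two datasets are neighbors if one is obtained from the other by adding a data point. We discuss the replacement relation after Theorem 3.6.

**Definition 2.1** (Gaussian differential privacy [DRS22]). A mechanism $\mathcal M$ is $\mu$-GDP if the following holds for all neighbors $X,X'$. At every level of type I error, each test between $\mathcal M(X)$ and $\mathcal M(X')$ has type II error at least that of the best test between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

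We say that a positive semidefinite matrix $\Sigma$ *covers* $K$ if $xx^\top\preceq\Sigma$ for all $x\in K$. The next lemma is standard.

**Lemma 2.2.** *The mechanism $f(X)+\mathcal N(0,\Sigma/\mu^2)$ is $\mu$-GDP if and only if $\Sigma$ covers $K$.*

*Proof.* Consider neighbors that differ in the point $x$. If $x$ is outside the range of $\Sigma$, the two output distributions are mutually singular, and $xx^\top\not\preceq\Sigma$. Otherwise, the likelihood ratio test reduces the problem to testing $\mathcal N(0,1)$ against $\mathcal N(\mu\sqrt{x^\top\Sigma^+x},1)$, where $\Sigma^+$ is the pseudoinverse. For such $x$, we have $x^\top\Sigma^+x\le1$ exactly when $xx^\top\preceq\Sigma$. ∎

**Remark.** By the same reduction, our results hold for $(\varepsilon,\delta)$-DP, Rényi DP and zCDP once $1/\mu$ is replaced by the corresponding noise multiplier. We state errors for $\mu=1$.

**Definition 2.3** (Shared noise). Let $A\subseteq\mathbb R$ have at least two elements. An *$A$-covariance* is a finite sum $\Sigma=\sum_y c_y\,yy^\top$ with $y\in A^d$ and $c_y\ge0$. Define

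$$\gamma_A(K)=\inf_\Sigma\ \max_i\sqrt{\Sigma_{ii}},\qquad \bar\gamma_A(K)=\inf_\Sigma\sqrt{\operatorname{tr}\Sigma/d},$$

where $\Sigma$ ranges over the $A$-covariances that cover $K$. We drop the subscript for $A=\mathbb R$ and write $\gamma_{\rm sh},\bar\gamma_{\rm sh}$ for $A=\{0,1\}$.

An $A$-covariance describes the noise $\sum_y\eta_y\,y$ with independent $\eta_y\sim\mathcal N(0,c_y)$. So $\gamma_{\rm sh}$ is the error of the best shared-noise mechanism, and $\gamma$ is the error of the best Gaussian mechanism. The latter is the factorization norm usually denoted $\gamma_2$.

**Lemma 2.4.** *Both $\gamma_A$ and $\bar\gamma_A$ are monotone in $K$, scale by $|c|$ when $K$ is scaled by $c$, and are subadditive under Minkowski sums. In particular, they satisfy the triangle inequality on matrices. A finite domain $K$ is covered by $\sum_{x\in K}xx^\top$.*

*Proof.* Only subadditivity needs an argument. Let $\Sigma$ and $\Sigma'$ cover $K$ and $K'$ with errors at most $a>0$ and $a'>0$. By Cauchy–Schwarz, $(a+a')(\Sigma/a+\Sigma'/a')$ covers $K+K'$. Its error is at most $a+a'$. ∎

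**Definition 2.5.** For $G\sim\mathcal N(0,1)$, let

$$\frac1{\kappa_A}=\sup_q\frac{|\mathbb E[G\,q(G)]|}{\sqrt{\mathbb E[q(G)^2]}},$$

where $q\colon\mathbb R\to A$ is measurable, takes finitely many values, and is not zero almost everywhere.

Among sets $S$ of a given Gaussian measure, a half-line maximizes $|\mathbb E[G\mathbf 1_S(G)]|$. This gives $\kappa_{\{0,1\}}=\kappa$. The same argument with two tails gives $\kappa_{\{-1,0,1\}}=\kappa/\sqrt2$. For $\{-1,1\}$ the best $q$ is the sign function. For $[0,\infty)$, Cauchy–Schwarz shows that the supremum is approached by approximating $\max(G,0)$.

The lower bound uses the fact that additional randomness does not increase the supremum.

**Lemma 2.6.** *Let $y$ be a random variable that takes finitely many values in $A$ and is jointly distributed with $G\sim\mathcal N(0,1)$. Then $|\mathbb E[yG]|\le\kappa_A^{-1}\sqrt{\mathbb E[y^2]}$.*

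*Proof.* Assume $\mathbb E[y^2]>0$ and put $s=\mathbb E[yG]/\mathbb E[y^2]$. Let $q(t)$ be a value $a$ in the range of $y$ that minimizes $|t-sa|$. Then

$$1-\frac{\mathbb E[yG]^2}{\mathbb E[y^2]}=\mathbb E(G-sy)^2\ge\mathbb E(G-sq(G))^2\ge1-\kappa_A^{-2}.$$

The last step follows by minimizing over $s$ with $q$ fixed. ∎

## 3 Algorithm

Algorithm 1 converts any Gaussian mechanism into a shared-noise mechanism. We first analyze it and then show that no conversion has a smaller worst-case loss.

> **Algorithm 1: Gaussian mechanism using shared noise**
>
> **Input:** A dataset $X$ over $K$, a nonzero matrix $\Sigma$ that covers $K$, and an integer $N$.
>
> **Output:** A $\mu$-GDP estimate of $f(X)$.
>
> 1. Let $\sigma^2=\max_i\Sigma_{ii}$. Let $C$ be $\Sigma/\sigma^2$ with every diagonal entry raised to $1$.
> 2. For $j\in[N]$, draw $Y_j\sim\mathcal N(0,C)$ and set $S_j=\{i:Y_{j,i}>\tau\}$.
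> 3. Let $\hat C=\frac1{N\varphi(\tau)^2}\sum_j\mathbf 1_{S_j}\mathbf 1_{S_j}^\top$ and $\lambda=\max\{0,\lambda_{\max}(C-\hat C)\}$.
> 4. Draw $\eta_j\sim\mathcal N\big(0,\frac{\sigma^2}{N\varphi(\tau)^2\mu^2}\big)$ for $j\in[N]$ and $z_i\sim\mathcal N\big(0,\frac{\lambda\sigma^2}{\mu^2}\big)$ for $i\in[d]$.
> 5. Return $f(X)_i+z_i+\sum_{j:\,i\in S_j}\eta_j$ for each $i\in[d]$.

The idea is that the indicator vector of $S_j$ equals a multiple of $Y_j$ plus a remainder that is uncorrelated with $Y_j$. Summed over many groups, the first part reproduces the original noise. The remainder only adds further noise, which cannot harm privacy. The proof follows Rietz's approach to Grothendieck's inequality [Rie74, AN06].

**Lemma 3.1.** *Let $Y\sim\mathcal N(0,C)$, where $C$ has unit diagonal. Let $q$ be as in Definition 2.5 with $b=\mathbb E[Gq(G)]\neq0$, and let $Q=(q(Y_1),\dots,q(Y_d))$. Then $C'=\mathbb E[QQ^\top]/b^2$ is an $A$-covariance with $C'\succeq C$ and $C'_{ii}=\mathbb E[q(G)^2]/b^2$. Consequently, $\gamma_A(K)\le\kappa_A\gamma(K)$ for every domain $K$.*

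*Proof.* The vector $Q$ takes finitely many values in $A^d$, so $C'$ is an $A$-covariance. Each $Y_i$ is standard normal, which gives the diagonal. Since $\mathbb E[Y_j\mid Y_i]=C_{ij}Y_i$, we have $\mathbb E[QY^\top]=bC$. Therefore

$$0\preceq\mathbb E[(Q-bY)(Q-bY)^\top]=\mathbb E[QQ^\top]-b^2C .$$

Now let $\Sigma$ cover $K$, and define $\sigma$ and $C$ as in Line 1. Then $\sigma^2C'\succeq\sigma^2C\succeq\Sigma$, so $\sigma^2C'$ covers $K$. Optimizing over $\Sigma$ and $q$ proves the last claim. ∎

**Lemma 3.2.** *Algorithm 1 is $\mu$-GDP for every outcome of the groups. If $\alpha\in(0,1)$ and $N\ge42d^2/\alpha^2$, then with probability at least $1/2$ over the groups, every answer has variance at most $(1+\alpha)\kappa^2\sigma^2/\mu^2$.*

*Proof.* Given the groups, the noise has covariance $\sigma^2(\hat C+\lambda I)/\mu^2\succeq\Sigma/\mu^2$. Privacy follows from Lemma 2.2.

Apply Lemma 3.1 with $q$ the indicator of $(\tau,\infty)$, for which $b=\varphi(\tau)$. It shows that $C'=\mathbb E[\hat C]$ satisfies $C'\succeq C$ and $C'_{ii}=\kappa^2$. Each entry of $\hat C$ has variance at most $1/(4N\varphi(\tau)^4)\le21/N$. By Markov's inequality, $\|\hat C-C'\|_F\le\alpha$ with probability at least $1/2$. In that case $\lambda\le\alpha$, and $\hat C_{ii}+\lambda\le\kappa^2+2\alpha\le(1+\alpha)\kappa^2$. ∎

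We now turn to the lower bound. A domain is hard if all vectors in $A^d$ are poorly aligned with its points. The next lemma makes this precise. It also shows that hardness survives a tensor product with a Hadamard matrix, which we need in order to reach counting queries.

**Lemma 3.3.** *Let $W\in\mathbb R^{D\times m}$ have columns $w_1,\dots,w_m$, and suppose that $\|W^\top y\|^2\le\beta\|y\|^2$ for all $y\in A^D$. For every Hadamard matrix $H$ of order $M\ge1$,*

$$\bar\gamma_A(W\otimes H)^2\ge\frac M{\beta D}\sum_j\|w_j\|^4 .$$

*Moreover, $\gamma(W\otimes H)^2\le M\max_i\sum_jW_{ij}^2$ and $\bar\gamma(W\otimes H)^2\le M\|W\|_F^2/D$.*

*Proof.* Let $V=W\otimes H$. The matrix $VV^\top=M(WW^\top\otimes I)$ covers $V$, which gives both upper bounds. Splitting $y\in A^{DM}$ into $M$ vectors in $A^D$ shows that $y^\top VV^\top y\le M\beta\|y\|^2$.

Let $\Sigma=\sum_yc_y\,yy^\top$ be an $A$-covariance that covers $V$. Each column $v$ of $V$ satisfies $\|v\|^4\le v^\top\Sigma v$. Summing over the $mM$ columns gives

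$$M^3\sum_j\|w_j\|^4\le\sum_yc_y\,y^\top VV^\top y\le M\beta\operatorname{tr}\Sigma .$$

The claim follows because $V$ has $DM$ rows. ∎

Our real-valued hard instance is the classical extremal example for the little Grothendieck inequality. Its rows are spread evenly over a sphere.

**Lemma 3.4.** *Let $m\ge10$ and $\alpha=3/\sqrt m$. For some $D$ there is a matrix $W\in\mathbb R^{D\times m}$ whose rows have norm $\sqrt m$, whose columns have norm at least $(1-\alpha)\sqrt D$, and which satisfies*

$$\|W^\top y\|\le(\kappa_A^{-1}+\alpha)\sqrt D\,\|y\|\qquad\text{for all }y\in A^D .$$

*Proof.* Let $g\sim\mathcal N(0,I_m)$ and $\hat g=\sqrt m\,g/\|g\|$. For every unit vector $\theta$, rotation invariance gives

$$\mathbb E\langle\hat g-g,\theta\rangle^2=\frac{\mathbb E(\|g\|-\sqrt m)^2}m\le\frac{\mathbb E(\|g\|^2-m)^2}{m^2}=\frac2m .$$

Partition the sphere of radius $\sqrt m$ into finitely many sets of diameter at most $1/(2\sqrt m)$. Cut each set into cells of probability $1/D$ and a remainder of smaller probability. Cut the union of the remainders into cells of probability $1/D$ as well. Pick a point $u_i$ in each of the $D$ cells, and let these points be the rows of $W$.

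The index $\iota$ of the cell containing $\hat g$ is uniform on $[D]$. The total probability of the remainders tends to $0$ as $D$ grows, so for large $D$ we have $\mathbb E\|u_\iota-\hat g\|^2\le1/m$. Hence, for every unit vector $\theta$,

$$\big(\mathbb E\langle u_\iota-g,\theta\rangle^2\big)^{1/2}\le(1+\sqrt2)/\sqrt m\le\alpha .$$

Taking $\theta$ to be a coordinate vector gives the bound on the columns. For $y\in A^D$, Lemma 2.6 and Cauchy–Schwarz give

$$\frac{\langle W^\top y,\theta\rangle}D=\mathbb E[y_\iota\langle g,\theta\rangle]+\mathbb E[y_\iota\langle u_\iota-g,\theta\rangle]\le(\kappa_A^{-1}+\alpha)\frac{\|y\|}{\sqrt D}.$$

Maximizing over $\theta$ completes the proof. ∎

It remains to make the instance Boolean. Rounding the entries of $W$ directly gives a rounding error whose factorization norm we cannot afford. We instead hide each entry in the top Fourier coefficient of a Boolean function, and evaluate that function on entries of small Hadamard matrices. This amplifies the top coefficient more than all the rounding errors together.

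**Lemma 3.5.** *Let $U\in[-1,1]^{D\times m}$ and let $\ell\ge1$ be an integer. There are a Hadamard matrix $H$ of order $16^\ell$ and a matrix $B$ with entries in $\{0,1\}$ such that*

$$\gamma(2B-U\otimes H)\le4^\ell\delta_\ell,\qquad\text{where }\ \delta_\ell=4^{-\ell}+0.89^\ell\sqrt{2m\ln(2^{\ell+2}Dm)} .$$

*Proof.* For $i\in[D]$, $j\in[m]$ and $z\in\{-1,1\}^\ell$, choose independent random signs $F_{ij}(z)$ with mean $U_{ij}z_1\cdots z_\ell$. Expand the rounding error in the Fourier basis:

$$F_{ij}(z)=U_{ij}z_1\cdots z_\ell+\sum_{T\subseteq[\ell]}(R_T)_{ij}\prod_{t\in T}z_t .$$

Each $(R_T)_{ij}$ is an average of $2^\ell$ independent centered variables, each confined to an interval of length $2$. By Hoeffding's inequality,

$$\Pr\big[|(R_T)_{ij}|>\rho\big]\le2\exp(-2^\ell\rho^2/2).$$

Take $\rho=2^{-\ell/2}\sqrt{2\ln(2^{\ell+2}Dm)}$. A union bound over the $2^\ell Dm$ coefficients shows that all of them are at most $\rho$ in absolute value with probability at least $1/2$. Fix such an outcome.

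Let $H_0$ be a Hadamard matrix of order $16$ and let $H=H_0^{\otimes\ell}$. For $a,b\in[16]^\ell$, define

$$B_{(i,a),(j,b)}=\frac{1+F_{ij}\big(H_0(a_1,b_1),\dots,H_0(a_\ell,b_\ell)\big)}2,\qquad H_T(a,b)=\prod_{t\in T}H_0(a_t,b_t).$$

With $J$ the all-ones matrix, we get

$$2B-U\otimes H=J+\sum_{T\subseteq[\ell]}R_T\otimes H_T .$$

Column $(j,b)$ of $R_T\otimes H_T$ depends only on $j$ and $(b_t)_{t\in T}$. So this matrix has at most $m16^{|T|}$ distinct columns, and its entries are bounded by $\rho$. Lemma 2.4 gives $\gamma(R_T\otimes H_T)\le\rho\sqrt m\,4^{|T|}$ and $\gamma(J)\le1$. The sum of these bounds is $1+\rho\sqrt m\,5^\ell$. This is at most $4^\ell\delta_\ell$, because $5/(4\sqrt2)<0.89$. ∎

We can now combine the two directions.

**Theorem 3.6.** *Let $A\subseteq\mathbb R$ have at least two elements. Every domain $K$ satisfies $\gamma_A(K)\le\kappa_A\gamma(K)$. For every $c<\kappa_A$ there are $d$ and $K\subseteq\{0,1\}^d$ with $\gamma_A(K)\ge\bar\gamma_A(K)>c\,\gamma(K)$. In particular, the worst-case loss of shared noise for counting queries is exactly $\kappa$.*

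*Proof.* The upper bound is Lemma 3.1. For the lower bound, take $W$ and $\alpha=3/\sqrt m$ from Lemma 3.4, and apply Lemma 3.5 to $U=W/\sqrt m$. Lemma 3.3, applied to $W$ with $\beta=(\kappa_A^{-1}+\alpha)^2D$, gives

$$\bar\gamma_A(U\otimes H)\ge4^\ell\frac{(1-\alpha)^2}{\kappa_A^{-1}+\alpha},\qquad\gamma(U\otimes H)\le4^\ell .$$

The upper bound of the theorem gives $\bar\gamma_A(2B-U\otimes H)\le\kappa_A4^\ell\delta_\ell$. By the triangle inequality,

$$\bar\gamma_A(2B)\ge4^\ell\left(\frac{(1-\alpha)^2}{\kappa_A^{-1}+\alpha}-\kappa_A\delta_\ell\right),\qquad\gamma(2B)\le4^\ell(1+\delta_\ell).$$

First choose $m$ so large that $(1-\alpha)^2/(\kappa_A^{-1}+\alpha)>c$. Since $\delta_\ell\to0$ for fixed $m$ and $D$, the columns of $B$ form the required domain once $\ell$ is large. ∎

**Remark.** The theorem also holds under the replacement relation, where $\Sigma$ must cover $K-K$. The upper bound applies to any set. For the lower bound, let $K$ consist of the columns $x$ of $B$ and their complements $\mathbf 1_{[d]}-x$. Then $K-K$ contains the columns of $\pm(2B-J)$ and lies in their convex hull. Covering $K-K$ is therefore the same as covering $2B-J$, and that matrix satisfies the estimates we used for $2B$.

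**Note on implementation.** The groups do not depend on the data. They can be published, and they can be redrawn until the bound of Lemma 3.2 holds. Their number can also be reduced. Batson, Spielman and Srivastava [BSS12] show that, given $\Sigma'=\sum_jv_jv_j^\top$ in dimension $d$ and $\alpha\in(0,1)$, one can compute in polynomial time weights $s_j\ge0$, only $O(d/\alpha^2)$ of them nonzero, with

$$\Sigma'\preceq\sum_js_jv_jv_j^\top\preceq(1+\alpha)\Sigma' .$$

Applying this to the covariance of Algorithm 1 yields $O(d/\alpha^2)$ groups and standard deviation at most $(1+\alpha)\kappa\sigma/\mu$. Given $\Sigma$, the expected running time is polynomial in $d$ and $1/\alpha$. All our statements assume exact real arithmetic.

### 3.1 Average instead of maximum variance

Line 1 of Algorithm 1 raises all variances to the largest one. This is wasteful if we measure the mean squared error. If each query may scale its total noise by its own factor, we can avoid the waste by applying Lemma 3.1 to the correlation matrix of $\Sigma$. With shared noise alone, a growing loss is unavoidable. Let

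$$a_i=\sqrt i-\sqrt{i-1},\qquad h_n=\sum_{i=1}^na_i^2,\qquad\Lambda_d=h_{\lceil d/2\rceil}+h_{\lfloor d/2\rfloor}.$$

Since $a_i^2=1/(4i)+O(1/i^2)$, we have $\Lambda_d=\frac12\ln d+O(1)$.

**Theorem 3.7.** *The largest value of $\bar\gamma_{\rm sh}(K)/\bar\gamma(K)$ over nonzero domains $K\subset\mathbb R^d$ is exactly $\sqrt{\Lambda_d}$. Over nonzero domains $K\subseteq\{0,1\}^d$ it is $\Theta(\sqrt{\log d})$.*

*Proof.* A vector with entries $v_1\ge\dots\ge v_n\ge v_{n+1}=0$ equals $\sum_{i\le n}(v_i-v_{i+1})\mathbf 1_{[i]}$. Summation by parts gives $\sum_i(v_i-v_{i+1})\sqrt i=\sum_iv_ia_i$.

Now take any $v\in\mathbb R^d$, say with $n$ positive entries, and apply this decomposition to its positive and negative parts. We obtain $v=\sum_Sb_S\mathbf 1_S$ with

$$t:=\sum_S|b_S|\sqrt{|S|}\le\sqrt{h_n+h_{d-n}}\,\|v\|\le\sqrt{\Lambda_d}\,\|v\|.$$

Here we used Cauchy–Schwarz and the fact that $a_i$ is decreasing. By Cauchy–Schwarz again,

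$$vv^\top\preceq t\sum_S\frac{|b_S|}{\sqrt{|S|}}\mathbf 1_S\mathbf 1_S^\top ,$$

and the right side has trace $t^2\le\Lambda_d\|v\|^2$. Every covariance $\Sigma$ is a sum of matrices $vv^\top$. It is therefore dominated by a shared-noise covariance of trace at most $\Lambda_d\operatorname{tr}\Sigma$. This proves both upper bounds.

For the lower bounds, let

$$w=(a_1,\dots,a_{\lceil D/2\rceil},-a_1,\dots,-a_{\lfloor D/2\rfloor})\in[-1,1]^D.$$

Then $\|w\|^2=\Lambda_D$, and $|\langle w,\mathbf 1_S\rangle|\le a_1+\dots+a_{|S|}=\sqrt{|S|}$ for every $S$. Lemma 3.3 with $\beta=1$ gives

$$\bar\gamma_{\rm sh}(w\otimes H)\ge\Lambda_D\sqrt{M/D},\qquad\bar\gamma(w\otimes H)\le\sqrt{\Lambda_DM/D}.$$

The choice $M=1$ and $D=d$ proves the first claim.

For counting queries, apply Lemma 3.5 to $U=w$, with $\ell=O(\log D)$ chosen so that $\delta_\ell\le1/D$. As in the proof of Theorem 3.6,

$$\frac{\bar\gamma_{\rm sh}(B)}{\bar\gamma(B)}\ge\frac{\Lambda_D/\sqrt D-\kappa/D}{\sqrt{\Lambda_D/D}+1/D}=(1-o(1))\sqrt{\Lambda_D}.$$

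The matrix $B$ has $16^\ell D=D^{O(1)}$ rows, and appending zero rows does not change the ratio. So for every large $d$ we can take $D=d^{\Omega(1)}$. ∎

## 4 Other settings

The factor $\kappa$ is a worst case, and structured workloads can lose much less. We begin with a setting left open in [Leb25]. Lebeda almost halves the error when the queries form disjoint groups and each data point contributes to only one of them. He asks what happens if the groups overlap.

Let $\mathcal P$ be any nonempty family of $k$-element subsets of $[d]$. Let $K_{\mathcal P}$ consist of all $x\in[0,1]^d$ whose support lies inside some $P\in\mathcal P$. The standard Gaussian mechanism has error $\sqrt k$ on this domain. The possible improvement depends on the cost of hiding only the group to which a point belongs. Let $g$ and $g_{\rm sh}$ be the values of $\gamma$ and $\gamma_{\rm sh}$ on $\{\mathbf 1_P:P\in\mathcal P\}$.

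**Theorem 4.1.** *For every such family,*

$$\frac{\sqrt{k+g^2}}2\le\gamma(K_{\mathcal P})\le\gamma_{\rm sh}(K_{\mathcal P})\le\frac{\sqrt k+g_{\rm sh}}2\le\frac{\sqrt k+\kappa g}2 .$$

*Thus some Gaussian mechanism has error $(\frac12+o(1))\sqrt k$ if and only if $g=o(\sqrt k)$, and in that case shared noise achieves this error.*

*Proof.* For the upper bound we center as in [Leb25], writing $x=\frac12\mathbf 1_P+(x-\frac12\mathbf 1_P)$. The second term has norm at most $\sqrt k/2$, so it is covered by the shared-noise covariance $\frac k4I$. Now apply Lemma 2.4 and Theorem 3.6.

For the lower bound, let $\Sigma$ cover $K_{\mathcal P}$ with diagonal at most $\sigma^2$. After adding an arbitrarily small multiple of $I$, we may assume that $\Sigma$ is invertible. Let $x$ be the indicator of a uniformly random subset of $P\in\mathcal P$. Since $(\Sigma^{-1})_{ii}\ge1/\Sigma_{ii}$,

$$1\ge\mathbb E[x^\top\Sigma^{-1}x]=\frac14\mathbf 1_P^\top\Sigma^{-1}\mathbf 1_P+\frac14\sum_{i\in P}(\Sigma^{-1})_{ii}\ge\frac14\mathbf 1_P^\top\Sigma^{-1}\mathbf 1_P+\frac k{4\sigma^2}.$$

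Hence $(4-k/\sigma^2)\Sigma$ covers every $\mathbf 1_P$, and so $g^2\le4\sigma^2-k$. ∎

If each query lies in at most $r$ sets of $\mathcal P$, then $\sum_P\mathbf 1_P\mathbf 1_P^\top$ shows that $g_{\rm sh}\le\sqrt r$. The error is then at most $(\sqrt k+\sqrt r)/2$, and $r=1$ is Lebeda's result.

Even heavy overlap can be harmless. Suppose that each user contributes on at most $k$ consecutive days. Each window is a disjoint union of $O(\log k)$ dyadic intervals of length at most $k$, and each day lies in $O(\log k)$ such intervals. Giving each interval variance $O(\log k)$ shows that $g_{\rm sh}=O(\log k)$. So the daily sums can be released with error $\frac12\sqrt k+O(\log k)$, for any number of days.

### 4.1 Prefix sums

The binary tree mechanism shares noise across intervals, and it misses the optimal Gaussian error for prefix sums by a constant factor [FHU23]. We show that the entire gap disappears when all intervals may be used.

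The proof works for any rooted tree on $[d]$. A data point is a node, and query $i$ counts the data points on the path from the root to $i$. The domain is the matrix $W$ whose column $w_j$ is the indicator of $j$ and its descendants. If the tree is a path, the queries are prefix sums and the connected sets are intervals.

We use the following case of the all-minors matrix-tree theorem [Cha82]. Take a connected graph on $\{0,1,\dots,d\}$ with positive edge weights, and let $L$ be its Laplacian with row and column $0$ removed. Then

$$L^{-1}=\frac1{\det L}\sum_F\omega(F)\,\mathbf 1_{S_F}\mathbf 1_{S_F}^\top.\tag{1}$$

The sum is over spanning forests $F$ with exactly two components, $\omega(F)$ is the product of the edge weights of $F$, and $S_F$ is the component that does not contain $0$.

**Theorem 4.2.** *For every rooted tree, $\gamma_{\rm sh}(W)=\gamma(W)$ and $\bar\gamma_{\rm sh}(W)=\bar\gamma(W)$. Both optima are attained using only groups that are connected in the tree.*

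*Proof.* Let $\mathcal C$ be the cone generated by the matrices $\mathbf 1_S\mathbf 1_S^\top$ with $S$ connected. It is closed, because it is finitely generated. Write $\pi(j)$ for the parent of $j$, with the conventions $\pi(\text{root})=0$ and $z_0=0$. The matrix $W$ is invertible, and $(W^{-1}z)_j=z_j-z_{\pi(j)}$.

We use the standard dual description of optimal factorizations (see [LSŠ08, DMR+22]). For strictly positive probability vectors $p$ and $q$, let $P=\operatorname{diag}(p)$ and $V=\sum_jq_jw_jw_j^\top$, and define

$$\Psi(p,q)=\frac12\min_{Z\succ0}\big(\operatorname{tr}(PZ)+\operatorname{tr}(VZ^{-1})\big).$$

The objective is convex in $Z$ and stationary when $ZPZ=V$. The minimizer is therefore

$$\Gamma=P^{-1/2}(P^{1/2}VP^{1/2})^{1/2}P^{-1/2},$$

and $\Psi=\operatorname{tr}(P\Gamma)=\operatorname{tr}(V\Gamma^{-1})$. If $\Sigma$ covers $W$, then $\Sigma$ is invertible and $\operatorname{tr}(V\Sigma^{-1})\le1$. Taking $Z$ to be the best multiple of $\Sigma$ gives

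$$\Psi(p,q)^2\le\sum_ip_i\Sigma_{ii}.\tag{2}$$

We claim that $\Gamma\in\mathcal C$. The identity $Z^{1/2}=\frac2\pi\int_0^\infty(Z^{-1}+s^2I)^{-1}ds$ for $Z\succ0$ gives

$$\Gamma=\frac2\pi\int_0^\infty(V^{-1}+s^2P)^{-1}\,ds .$$

Moreover,

$$z^\top(V^{-1}+s^2P)z=\sum_j\frac{(z_j-z_{\pi(j)})^2}{q_j}+s^2\sum_jp_j(z_j-z_0)^2 .$$

So $V^{-1}+s^2P$ is a matrix $L$ as in (1), for the graph obtained by joining every node of the tree to $0$. A forest component that avoids $0$ is connected in the tree. Hence every integrand lies in $\mathcal C$, and so does $\Gamma$.

It remains to choose $p$ and $q$. For $\alpha>0$, maximize

$$2\ln\Psi(p,q)+\alpha\sum_i\ln p_i+\alpha\sum_j\ln q_j .$$

By (2), $\Psi$ is bounded, so the maximum is attained at strictly positive vectors. The minimizer $\Gamma$ is smooth in $(p,q)$, and the envelope theorem gives $\partial\Psi/\partial p_i=\frac12\Gamma_{ii}$ and $\partial\Psi/\partial q_j=\frac12w_j^\top\Gamma^{-1}w_j$.

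At the maximum, $\Gamma_{ii}/\Psi+\alpha/p_i$ is therefore the same for all $i$. Averaging with weights $p_i$ shows that this value is $1+\alpha d$. The same argument applies to $q$, and we obtain

$$\Gamma_{ii}\le(1+\alpha d)\Psi,\qquad w_j^\top\Gamma^{-1}w_j\le(1+\alpha d)\Psi\qquad\text{for all }i,j.$$

Thus $(1+\alpha d)\Psi\,\Gamma\in\mathcal C$ covers $W$. By (2), its diagonal is at most $(1+\alpha d)^2\gamma(W)^2$. Let $\alpha\to0$ and pass to a convergent subsequence.

For $\bar\gamma$, fix $p$ to be uniform and maximize over $q$ only. The matrix $(1+\alpha d)\Psi\,\Gamma$ again covers $W$. Its average diagonal entry is $(1+\alpha d)\Psi^2\le(1+\alpha d)\bar\gamma(W)^2$, and we conclude in the same way. ∎

### 4.2 Hierarchical groups

The groups used in [Leb25] and [PS26] form a *hierarchy*, meaning that any two of them are disjoint or nested. The groups of Algorithm 1 can overlap arbitrarily. We show that this freedom is necessary.

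Let $\gamma_{\rm hier}(K)$ be the best error of a shared-noise mechanism whose groups form a hierarchy. Given an ordering of the queries, a point $x\in\{0,1\}^d$ *crosses* a pair of consecutive queries if it has different values on them. The *crossing number* $\chi(K)$ is the minimum, over all orderings, of the largest number of pairs crossed by a point of $K$.

**Theorem 4.3.** *For $d\ge2$ and $K\subseteq\{0,1\}^d$,*

$$\tfrac12\sqrt{\chi(K)}\le\gamma_{\rm hier}(K)\le\sqrt{\chi(K)+2}\,\big(\lceil\log_2d\rceil+1\big).$$

*If $d$ is a power of two, there is such a domain with $\gamma_{\rm sh}(K)\le\sqrt{\log_2d}$ and $\gamma_{\rm hier}(K)\ge\frac12\sqrt{(d-1)/\log_2d}$.*

*Proof.* The upper bound is the usual dyadic decomposition. In an optimal ordering, each $x\in K$ is the indicator of at most $\chi/2+1$ intervals. It is thus a sum of indicators of at most $t=(\chi+2)\lceil\log_2d\rceil$ disjoint dyadic intervals. By Cauchy–Schwarz, giving every dyadic interval variance $t$ covers $K$. Each query lies in at most $\lceil\log_2d\rceil+1$ of these intervals.

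For the lower bound, let $\Sigma=\sum_Sc_S\mathbf 1_S\mathbf 1_S^\top$ cover $K$ with diagonal at most $\sigma^2$, where the groups form a hierarchy. Order the queries so that every group is an interval. Some $x\in K$ crosses $t\ge\chi$ pairs. Let

$$b=\sum_{i<d}(x_i-x_{i+1})(e_i-e_{i+1}),$$

so that $\langle b,x\rangle=t$. Let $n_S$ be the number of crossed pairs with exactly one member in $S$. Since $S$ is an interval, $n_S\le2$, and so $\langle b,\mathbf 1_S\rangle^2\le n_S^2\le2n_S$. A crossed pair $(i,i+1)$ contributes at most $\Sigma_{ii}+\Sigma_{i+1,i+1}\le2\sigma^2$ to $\sum_Sc_Sn_S$. Therefore

$$t^2\le b^\top\Sigma b\le2\sum_Sc_Sn_S\le4t\sigma^2 ,$$

which gives $\sigma\ge\frac12\sqrt\chi$.

For the example, take all $d=2^m$ counting queries on a universe of $m$ elements. The domain has $m$ points, and the sum of their outer products shows that $\gamma_{\rm sh}\le\sqrt m$. In any ordering, each of the $d-1$ consecutive pairs is crossed by at least one point. Hence $\chi\ge(d-1)/m$. ∎

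## 5 Related work

Lebeda [Leb25] is the starting point of this paper. One sample common to all outputs is also used for Misra–Gries sketches [LT23] and for sparse histograms [LR25]. Joseph and Yu [JY24] find the optimal Gaussian noise for counting queries with at most $d/2$ contributions per user, and their noise is also stretched along the all-ones direction. Pagh and Sejer [PS26] give a tree mechanism for continual counting in which the noise of a leaf is the sum of the samples on its root path. These works design shared noise for particular problems. We are not aware of an earlier comparison between the whole class and general Gaussian mechanisms.

In the language of the matrix mechanism [LMH+15, ENU20], we restrict each column of the left factor to be a multiple of a vector in $A^d$, and we leave the right factor free. Lebeda, Nikolov and Tang [LNT25] give exactly optimal factorizations for marginals using the Fourier basis. For all $k$-way marginals over binary attributes, their noise has this form with $A=\{-1,0,1\}$. Theorem 3.6 shows that these coefficients are within 12% of optimal for the maximum error on every workload. Denisov et al. [DMR+22] characterize and compute optimal factorizations for prefix sums. Theorem 4.2 does not lower their error. It shows that the optimum can be realized by adding independent samples to intervals.

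The closest mathematical result is the little Grothendieck inequality, with its sharp constant $\pi/2$ [Gro53, Rie74, Nes98, AN06]. The method of Lemma 3.1 and the example of Lemma 3.4 come from this literature, and the identity $\mathbb E[QY^\top]=bC$ is Bussgang's theorem [Bus52]. Khot and Naor [KN13] prove sharp inequalities for rounding to any finite set of vectors. They do not charge for the second moment of the rounded values, whereas for us that moment is the error. This is what moves the optimal threshold away from zero. The resulting one-dimensional problem is classical. It underlies Kelley's 27% rule for choosing comparison groups [Kel39] and the optimal quantization of a Gaussian variable [Max60].

Lemma 3.5 uses block composition, a tool from communication complexity [She11, SZ09]. Here it serves to encode a real matrix in a Boolean one. The logarithmic gap between real vectors and indicator vectors behind Theorem 3.7 is familiar from work on discrepancy and singular values [BN04]. Orderings with low crossing number come from range searching [CW89], and related decompositions have been used for private range counting [MN12].

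## 6 Conclusion and future work

Adding common samples to groups of queries is enough to approach the best Gaussian mechanism on every workload. The exact price is $1.5715\ldots$ for the largest standard deviation, and it is $\Theta(\sqrt{\log d})$ for the root mean squared error. Both lower bounds hold for counting queries.

Several questions remain. Our extremal Boolean domains are large and artificial, and it would be useful to characterize the workloads on which shared noise loses nothing. We did not determine the leading constant in Theorem 3.7 for counting queries. Our lower bounds assume Gaussian samples, and the corresponding question for pure differential privacy is open. Finally, Algorithm 1 places each query in about 27% of the groups. We do not know which workloads admit a constant loss when each query may lie in only polylogarithmically many groups.
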